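# Limits of Exactly Size-Invariant Graph Representations in the Graphon Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Large graphs drawn from one graphon have nearly equal subgraph densities. The extrapolation guarantee of Bevilacqua, Zhou and Ribeiro (2021) assumes more: a representation that is *exactly* equal on the training and test graphs. We study how often such equality is possible in their causal model, for unattributed graphs and in the worst case over the graphon. We consider all permutation-invariant representations without shared randomness that retain $d$ independent density features to sufficiently fine accuracy. The two sizes $n<N$ tend to infinity at a fixed ratio.

Around each graphon in an open dense set, we determine the optimal probabilities of equality and of failure up to absolute constants. For large $d$, the probability of equality is $d^{-(\sqrt N-\sqrt n)/(\sqrt N+\sqrt n)+o(1)}$. For the full vector of connected subgraph densities, we construct symmetric block models on which it is at most $d^{-(N-n)/(N+n)+o(1)}$. Whether this second exponent is optimal remains open.

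## 1. Introduction

Graph classifiers are often trained on graphs of one size and deployed on graphs of another. Bevilacqua et al. (2021) describe this shift with a causal model, in which a graphon $W$ generates the label and an environment sets the size. Their Proposition 1 transfers a classifier's guarantee to the test environment when the representation is *E-invariant*, meaning that it has the same value on the training graph and its test twin. Their Theorem 1 shows that subgraph densities have *nearly* the same value, with a failure probability that is exponentially small uniformly in $W$.

*Can that theorem be improved to give the exact equality that the proposition assumes?* One could round the densities, hash them, or replace them by an arbitrary function of the graph. The twin graphs share a constant fraction of their vertices, which should help. *How much can the overlap help, and which graphons make equality hardest?*

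**Contributions.** All results are limits of large graphs with $n/N\to\rho^2\in(0,1)$. They concern the worst case over $W$, at sufficiently fine accuracy.

1. On any open set of graphons, no representation retaining $d$ independent density features achieves equality with probability above an explicit Gaussian quantity $\lambda=d^{-(1-\rho)/(1+\rho)+o(1)}$.
2. On any compact set of graphons where the features have nonsingular limiting covariance, we construct a deterministic representation that matches this bound. Its success probability is within a factor 15 of $\lambda$, and its failure probability is within a factor 6 of $1-\lambda$, up to an arbitrarily small additive loss.
3. The covariance condition cannot be dropped. For the full density vector, we construct block models on which $\rho$ is replaced by $\rho^2$ in the exponent.

## 2. Exact Invariance in the Twin Graphon Model

**Causal model.** We use the model of Bevilacqua et al. with null attributes and condition on the graphon $W$. Graphons carry the cut metric. Under it they form a compact space, subgraph densities are continuous, and finite graphs are dense (Lovász, 2012).

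**Definition 1 (Twin graphs).** Let $U_v$ and $Z_{uv}=Z_{vu}$ be independent uniform variables on $[0,1]$. Join distinct vertices $u,v$ when $Z_{uv}\le W(U_u,U_v)$, and let $G_n$ be the graph induced on $\{1,\dots,n\}$. For $\rho\in(0,1)$, the training graph is $G_n$ and the test graph is $G_N$, where $N=\lceil n/\rho^2\rceil$.

The original definition uses the reverse inequality, which replaces $W$ by $1-W$.

**Density features.** Let $\mathcal F_{\le k}$ be the set of connected graphs with $2,\dots,k$ vertices, and let $\Gamma_{\text{1-hot}}=(t_{\rm ind}(F,\cdot))_{F\in\mathcal F_{\le k}}$. A *feature vector of rank $d\ge1$* is
$$\tau=L\,\Gamma_{\text{1-hot}},$$
where $L$ is a matrix with $d$ linearly independent rows. This includes $\Gamma_{\text{1-hot}}$ itself. It also includes the learned representations $\Gamma_{\rm GNN}$ and $\Gamma_{{\rm GNN}^+}$ of Bevilacqua et al., once their weights are fixed and redundant coordinates are deleted.

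A *representation* is any permutation-invariant map $\Gamma$ from finite graphs to $\mathbb R^d$. It may use the size of the graph and unlimited computation. It may also use finitely many random bits, drawn independently for each input, provided its output law is permutation-invariant.

**Definition 2 (Probability of exact E-invariance).** For a set $K$ of graphons and $\varepsilon>0$, put
$$A_n(\Gamma,W)={\rm P}\big(\Gamma(G_n)=\Gamma(G_N)\ \text{ and }\ \|\Gamma(G_n)-\tau(W)\|_\infty\le\varepsilon\big),$$
$$p_n(K,\varepsilon,\rho)=\sup_\Gamma\ \inf_{W\in K}A_n(\Gamma,W).$$

The accuracy condition excludes uninformative maps. Upper bounds on $p_n$ also apply to any embedding from which $\tau$ can be decoded, since equal embeddings have equal decodings.

**Influence functions.** Let $t(F,W)$ be the homomorphism density. Let $t_{v,x}(F,W)$ be the same integral with the variable of vertex $v$ fixed at $x$. Define an element of $L^2[0,1]$ by
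$$\nabla t_F(W)(x)=\sum_{v\in V(F)}\big(t_{v,x}(F,W)-t(F,W)\big).$$

A *smooth statistic* is an expression $f=\varphi(t_{F_1},\dots,t_{F_M})$ with $\varphi\in C^\infty(\mathbb R^M)$ and arbitrary finite graphs $F_i$. On a finite graph we evaluate it with injective homomorphism densities, taken as zero if the graph is too small. We define $\nabla f$ by the chain rule.

Each $\tau_j$ is a smooth statistic. So is $\langle\nabla f,\nabla g\rangle$ whenever $f$ and $g$ are, because
$$\langle\nabla t_F,\nabla t_H\rangle=\sum_{u\in V(F),\,v\in V(H)}\big(t_{F\vee_{u,v}H}-t_Ft_H\big),$$
where $F\vee_{u,v}H$ is obtained by gluing $u$ to $v$.

Call $W$ *nondegenerate* if $\nabla\tau_1(W),\dots,\nabla\tau_d(W)$ are linearly independent. Equivalently, the limiting covariance of $\sqrt n\,(\tau(G_n)-\tau(W))$ is nonsingular.

**Stochastic block model (SBM) example.** An SBM is *vertex-transitive* if its blocks have equal weights and some transitive group of block permutations preserves its edge probabilities. Erdős–Rényi graphons are examples. On such a model every influence function is constant with mean zero, so the model is degenerate. Degeneracy is nevertheless exceptional.

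**Proposition 1.** *The nondegenerate graphons form an open dense set. Every nonempty open set of graphons contains a continuous family $(W_\theta)_{\theta\in[0,1]^d}$ on which $\tau$ is injective. The family can be chosen to consist of SBMs with a fixed $0/1$ edge matrix and positive block weights that are continuous in $\theta$.*

## 3. Exactly E-Invariant Graph Representations

Let $\bar\Phi$ be the standard Gaussian tail, and let $g,g'$ be standard Gaussians with correlation $\rho$. Our bounds are expressed through
$$\Lambda_\rho(\mu)={\rm P}(g'>a\mid g>a),\qquad\text{where }\bar\Phi(a)=\mu.$$
Write $\lambda=\Lambda_\rho(1/(d+1))$. Appendix A shows that
$$\lambda=d^{-\frac{1-\rho}{1+\rho}+o(1)}\quad(d\to\infty),\qquad 1-\lambda=\Theta\Big(\min\big\{1,\sqrt{(1-\rho)\log(d+1)}\big\}\Big).\tag{1}$$
The constants in the second estimate are absolute.

**The shortcomings of rounding.** Rounding $\tau$ to a grid works away from cell boundaries. At a grid corner, however, $2^d$ cells meet. Better partitions reduce this number to $d+1$, but two difficulties remain. The sampling noise may be very anisotropic, so that the cells look like thin slabs. Also, the two graphs fluctuate at different scales around an unknown centre. We handle the first difficulty by bending the cell walls and the second by a significance test.

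### 3.1 A Representation for Nondegenerate Graphons

Fix a compact set $K$ of nondegenerate graphons. A small perturbation of the features makes their fluctuations almost uncorrelated wherever two grid walls meet.

**Lemma 1.** *For all $\Delta,\gamma>0$ there are smooth statistics $u_1,\dots,u_d$ and a width $\omega\in(0,\Delta/2)$ such that:*

1. *$|u_j-\tau_j|\le\Delta$ on all graphs and graphons;*
2. *$\nabla u_j\ne0$ on $K$;*
3. *if $W\in K$, $i\ne j$, and both $u_i(W)$ and $u_j(W)$ are within $\omega$ of $\Delta\mathbb Z$, then $|\langle\nabla u_i,\nabla u_j\rangle|\le\gamma\|\nabla u_i\|\|\nabla u_j\|$ at $W$.*

Take $\Delta=\varepsilon/(d+3)$. For each *colour* $c\in\{0,\dots,d\}$, let $L_c=\Delta(c+(d+1)\mathbb Z)$. The hyperplanes $x_j\in L_c$ divide $\mathbb R^d$ into open cubes of colour $c$.

Choose a smooth even function $\vartheta$ with $\vartheta(0)=1$, $\vartheta'<0$ on $(0,\omega)$, and $\vartheta=0$ on $[\omega,\infty)$. Set
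$$s_c=\frac12-\sum_{j=1}^d\vartheta\big({\rm dist}(u_j,L_c)\big).$$
Each coordinate affects at most one colour, so some colour always has $s_c=1/2$. Whenever $s_c\ge0$, the point $u=(u_1,\dots,u_d)$ lies in an open cube of colour $c$.

Let $\hat\sigma_c(G)^2$ be the positive part of the smooth statistic $\|\nabla s_c\|^2$ evaluated at $G$. Colour $c$ *accepts* $G$ if
$$\sqrt{|V(G)|}\;s_c(G)>a\,\hat\sigma_c(G),\qquad\text{where }\bar\Phi(a)=\frac1{d+1}.\tag{2}$$
Define $\Gamma_{\rm sig}(G)$ as the centre of the cube containing $u(G)$ in the first accepting colour. If no colour accepts, output $\tau(G)$. For every graph,
$$\|\Gamma_{\rm sig}(G)-\tau(G)\|_\infty\le\Delta+(d+1)\Delta/2=\varepsilon/2.\tag{3}$$

### 3.2 Limits of Exact E-Invariance

**Theorem 1 (Optimal exact invariance).** *Let $\tau$ have rank $d$.*

*(a) If $K$ has nonempty interior, there is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $\rho\in(0,1)$,*
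$$\limsup_{n\to\infty}p_n(K,\varepsilon,\rho)\le\lambda.$$

*(b) Let $K$ be a compact set of nondegenerate graphons, and let $\varepsilon,\eta>0$. If $\gamma$ is small enough, then $\Gamma_{\rm sig}$ satisfies, for every $\rho\in(0,1)$,*
$$\liminf_{n\to\infty}\ \inf_{W\in K}A_n(\Gamma_{\rm sig},W)\ge\max\Big\{\frac\lambda{15},\ 1-6(1-\lambda)\Big\}-\eta.$$

By Proposition 1, both parts apply to all sufficiently small closed balls around each graphon in an open dense set.

For $\Gamma_{\text{1-hot}}$ we have $\log(d+1)=\Theta(k^2)$. On these balls the optimal limiting failure probability is therefore
$$\Theta\Big(\min\big\{1,\ k\sqrt{1-n/N}\big\}\Big).$$
Thus exact invariance survives only a relative size change of order $1/k^2$.

As an illustration, the Erdős–Rényi experiment of Bevilacqua et al. uses $k=5$ and size ratio $80/140$. For that ratio and all $d=30$ connected patterns on at most five vertices, inequality (4) below gives $\lambda<1/2$. In the large-size limit, every sufficiently accurate representation then fails more than half the time on some graphon.

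Symmetric graphons impose a stronger limit. Let $b$ be the number of 2-connected members of $\mathcal F_{\le k}$, counting the single edge.

**Theorem 2 (The cost of symmetry).** *Let $\tau=\Gamma_{\text{1-hot}}$, and let $K_{\rm vt}$ be the set of vertex-transitive SBMs. For every $k\ge2$, $\rho\in(0,1)$ and $\eta>0$, all sufficiently small $\varepsilon$ satisfy*
$$\limsup_{n\to\infty}p_n(K_{\rm vt},\varepsilon,\rho)\le\Lambda_{\rho^2}\Big(\frac1{b+1}\Big)+\eta.$$

Almost all graphs are 2-connected, so $\log b\sim\log|\mathcal F_{\le k}|$ as $k\to\infty$. By (1), the first term is
$$|\mathcal F_{\le k}|^{-\frac{1-\rho^2}{1+\rho^2}+o(1)}.$$
This is polynomially smaller than $\lambda$, so Theorem 1(b) cannot extend to all graphons.

The reason is that block sizes are the only fluctuations of an SBM with correlation $\rho$ between the twins. All others have correlation at most $\rho^2$. In our construction the blocks are so symmetric that a permutation-invariant map cannot use the first kind.

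One guarantee holds without any assumption on the graphon.

**Proposition 2.** *For every nonempty $K$, every $\varepsilon>0$ and every $\rho\in(0,1)$,*
$$\liminf_{n\to\infty} p_n(K,\varepsilon,\rho)\ge\frac1{d+1}.$$

This matches Theorem 1(a) as $\rho\to0$, since $\lambda\to1/(d+1)$.

**Scope.** As in the concentration theorem of Bevilacqua et al., the guarantees sought here are uniform in $W$. The hard graphon may depend on $\Gamma$ and $n$. Our results therefore do not obstruct tasks with finitely many well-separated graphons. A random seed shared by the twins, and drawn after $W$ is fixed, also avoids the obstruction (Impagliazzo et al., 2022). The bounds do apply to each fixed value of the seed, and hence to each trained network.

## 4. Related Work

**Size extrapolation.** Graphon transferability results show that network outputs at different sizes are close (Ruiz et al., 2020; Levie, 2023). Yehudai et al. (2021) exhibit failures caused by shifts in local structure. We know of no earlier bounds on the optimal probability of exact equality for nested graphon samples.

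**Replicability.** Dixon et al. (2023) show that lists of $d+1$ outputs are necessary and sufficient for estimating $d$ coin biases. Chase et al. (2023) relate list size to agreement probability and also prove topological obstructions. Later work includes Hopkins and Moran (2025), Blondal et al. (2026) and Chen et al. (2026). Our covering argument follows this literature, and Proposition 2 adapts its rounding method. Those works compare independent samples, the analogue of $\rho=0$. Theorem 1 treats every overlap.

**Common randomness.** For a *known* source of correlated uniform bits, Bogdanov and Mossel (2011) bound the probability of agreeing on a high-entropy output and give a nearly matching protocol. Their exponent is $(1-\rho)/(1+\rho)$. We take from them the use of noise stability, and of acceptance regions whose probability is about the reciprocal of the number of outputs. Here the centre and covariance of the source are unknown, and the output must be accurate for every source in $K$. Lemma 1 and the test (2) address these requirements. Theorem 2 shows that their exponent is not attainable over all graphons.

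**Subgraph densities and their fluctuations.** Independence of connected densities is due to Erdős, Lovász and Spencer (1979). Bickel et al. (2011) prove their asymptotic normality, and Bhattacharya et al. (2023) study degenerate cases. The orthogonal expansions below are those of Janson (1994) and Dynkin and Mandelbaum (1983); see also Kaur and Röllin (2021). Shifted grids are classical in dimension theory (Ostrand, 1965). Lemma 1 uses small perturbations to make large changes in gradients, in the spirit of Nash (1954).

## 5. Conclusions

The approximate invariance of subgraph densities cannot be upgraded to exact invariance with high probability, uniformly over graphons, at a fixed size ratio and fine accuracy. Near nondegenerate graphons we determined the best limiting probability up to absolute constants.

Over all graphons, our bounds place the decay exponent for the full density vector between $(N-n)/(N+n)$ and $1$. We have not closed this gap. We also have not given explicit bounds on the required accuracy or on the sizes at which the limits take effect.

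# Supplementary Material

## A. Background and Proof of the Estimates (1)

We use two classical theorems.

**Lebesgue's covering theorem.** If finitely many closed sets cover $[0,1]^D$ and none meets two opposite faces, then some point belongs to at least $D+1$ of them.

For the second theorem, let $X=(X_i)_{i\in I}$ be finitely or countably many independent standard Gaussians. Let $H_\alpha(X)$ be the orthonormal Hermite basis, indexed by finitely supported multi-indices, and write $\hat h(\alpha)=\mathbb E\,h(X)H_\alpha(X)$.

**Borell's theorem (1985).** If $h$ takes values in $[0,1]$ and has mean $\mu$, then for $\rho\in(0,1)$,
$$\sum_\alpha\rho^{|\alpha|}\hat h(\alpha)^2\le\mu\Lambda_\rho(\mu).$$
The countable case follows from the finite case by conditioning on finitely many coordinates.

**Proof of (1).** Put $\kappa=\sqrt{(1-\rho)/(1+\rho)}$, and let $\phi$ be the Gaussian density. The derivative of ${\rm P}(g>a,g'>a)$ in $a$ is $-2\phi(a)\bar\Phi(\kappa a)$. Hence
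$$\Lambda_\rho(\mu)=\mathbb E\big[2\bar\Phi(\kappa g)\mid g>a\big].$$
In particular, $\Lambda_\rho$ is increasing in $\mu$.

Suppose $a\ge0$ and condition on $g>a$. The mean of $g$ is at most $a+1$. Each of the events $g\le a+1$ and $g\ge\max\{a,1/2\}$ has probability at least $1/2$. Therefore
$$\bar\Phi(\kappa(a+1))\le\Lambda_\rho(\mu)\le2\bar\Phi(\kappa a),\qquad 1-\Lambda_\rho(\mu)=\Theta(\min\{1,\kappa(a+1)\}).\tag{4}$$
For $\mu=1/(d+1)$, we have $a+1=\Theta(\sqrt{\log(d+1)})$, and $a^2\sim2\ln d$ as $d\to\infty$. This gives (1). ∎

## B. Proof of Proposition 1

List $\mathcal F_{\le k}$ as $F_1,\dots,F_r$ in nondecreasing order of $v(F)+e(F)$, the number of vertices plus edges. Factoring a homomorphism through its image gives
$$\hom(F_i,F_j)=\sum_l\frac{{\rm sur}(F_i,F_l)\,{\rm inj}(F_l,F_j)}{{\rm aut}(F_l)},$$
where ${\rm sur}$ counts homomorphisms that are onto both vertices and edges. The matrices ${\rm sur}$ and ${\rm inj}$ are triangular with positive diagonals. Thus
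$$\det\big(\hom(F_i,F_j)\big)_{i,j}\ne0.\tag{5}$$
Also, $t(F,\cdot)$ is the sum of the induced densities of the supergraphs of $F$ on $V(F)$. So $(t(F_i,\cdot))_i$ is an invertible linear image of $\Gamma_{\text{1-hot}}$.

A nonempty open set contains the graphon of some finite graph $R$. Let $Q=F_1\sqcup\dots\sqcup F_r$. For a probability vector $w$ on $V(R\sqcup Q)$, let $W_w$ be the SBM with weights $w$ and the adjacency matrix of $R\sqcup Q$. The map $w\mapsto\tau(W_w)$ is polynomial.

Give each vertex of $F_j$ weight $z_j$, and put the remaining mass on one vertex of $R$. Then
$$t(F_i,W_w)=\sum_jz_j^{v(F_i)}\hom(F_i,F_j).$$
By (5), the Jacobian in $z$ is nonsingular when all $z_j$ equal a small positive number. Hence some $d\times d$ Jacobian minor of $w\mapsto\tau(W_w)$, in affine coordinates on the simplex, is a nonzero polynomial.

Choose a strictly positive $w$ at which this minor is nonzero. Take it close enough to the uniform weighting of $R$ that $W_w$ lies in the open set. The inverse function theorem gives the required cube of parameters.

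The derivative of $\tau_j(W_w)$ in a direction $y$ with $\sum_sy_s=0$ is $\sum_sy_s\nabla\tau_j(W_w)(s)$, where $s$ ranges over blocks. Rank $d$ therefore implies that $W_w$ is nondegenerate, which proves density. Openness follows from continuity of the Gram determinant. ∎

## C. Proof of Theorem 1(a)

We first find a graphon at which no accurate output is likely.

**Lemma 2.** *Let $(W_\theta)_{\theta\in[0,1]^D}$ be a continuous family on which $\tau$ is injective. There is $\varepsilon_0>0$ with the following property. For all $\varepsilon\le\varepsilon_0$, $n$, $\rho$ and $\Gamma$, there are a parameter $\theta$ and permutation-invariant $[0,1]$-valued functions $f_1,\dots,f_{2D+3}$ such that, under $W_\theta$,*
$$A_n(\Gamma,W_\theta)\le\sum_j\mathbb E f_j(G_n)f_j(G_N).$$
*Moreover, the numbers $\mu_j=\frac12\mathbb E[f_j(G_n)+f_j(G_N)]$ satisfy $\mu_j\le1/(D+1)$ and $\sum_j\mu_j\le1$.*

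*Proof.* Choose $\varepsilon_0$ so that the $\tau$-images of opposite faces are more than $4\varepsilon_0$ apart. There are finitely many possible outputs $y$ at sizes $n$ and $N$. Let $\pi_y(\theta)$ be the average of the probabilities of $y$ at the two sizes. It is continuous in $\theta$.

Take a continuous function $\chi$ with values in $[0,1]$, equal to one on $[0,\varepsilon]$ and zero on $[2\varepsilon,\infty)$. Set
$$q_y(\theta)=\pi_y(\theta)\,\chi(\|y-\tau(W_\theta)\|_\infty).$$
If all $q_y$ vanish at some $\theta$, then $A_n=0$ there and we take $f_j=0$.

Otherwise consider the closed sets $\{\theta:q_y(\theta)=\max_{y'}q_{y'}(\theta)\}$, which cover the cube. On the set belonging to $y$ we have $q_y>0$, so its $\tau$-image has diameter at most $4\varepsilon$. By Lebesgue's theorem, at some $\theta$ the maximum is attained $D+1$ times. Since $\sum_yq_y\le1$, every $\varepsilon$-accurate output has $\pi_y(\theta)\le1/(D+1)$.

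Put the accurate outputs in singleton groups. Repeatedly merge two groups whose combined $\pi$-mass is at most $1/(D+1)$. At the end, at most one group has mass at most $1/(2D+2)$, so there are at most $2D+3$ groups. Let $f_j(G)$ be the probability that $\Gamma(G)$ lies in group $j$, padding with zero functions. ∎

The functions $f_j$ need not be continuous in any sense. We therefore pass to the limit through their orthogonal expansions.

**Lemma 3.** *Suppose random variables $(e_{n,\alpha})_\alpha$ have second moment one and converge in finite-dimensional distributions to $(H_\alpha(X))_\alpha$. Let $f_n$ be $[0,1]$-valued variables on the same spaces. Along a subsequence, $\mathbb E f_ne_{n,\alpha}\to\hat f(\alpha)$ for every $\alpha$, for some $[0,1]$-valued function $f$.*

*Proof.* By tightness, a subsequence of $(f_n,(e_{n,\alpha}))$ converges in law to $(f^*,(H_\alpha(X)))$. Put $f(X)=\mathbb E[f^*\mid X]$. The products $f_ne_{n,\alpha}$ are bounded in $L^2$, so their expectations converge. ∎

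Now consider a sequence of SBMs on a fixed finite block set $T$, with weights converging to positive limits. Assume that each edge probability is identically zero, identically one, or converges to a limit in $(0,1)$. Call block pairs of the last kind *random*.

Let $I$ consist of the following *components*, each with a *level* $\ell_i$:

- $|T|-1$ kinds of single vertex, each of level one;
- the isomorphism classes of connected graphs with at least one edge, with vertices labelled by $T$ and all edges on random pairs. The level is the number of vertices.

For a function $h$ of $X=(X_i)_{i\in I}$, define
$$\ell(\alpha)=\sum_i\ell_i\alpha_i,\qquad S(h)=\sum_\alpha\rho^{\ell(\alpha)}\hat h(\alpha)^2.$$
Equivalently, $S(h)=\mathbb Eh(X)h(X')$, where coordinate $i$ has correlation $\rho^{\ell_i}$.

When the weights are uniform, we regard the level-one coordinates as a standard Gaussian vector in the hyperplane $\{y\in\mathbb R^T:\sum_sy_s=0\}$. A symmetry of the SBM acts on this vector by permuting $T$, and on the other coordinates by relabelling components.

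**Lemma 4.** *Let $f_n$ be permutation-invariant $[0,1]$-valued graph functions, and draw $(G_n,G_N)$ from the $n$-th SBM. Along a subsequence there is a $[0,1]$-valued function $h$ with*
$$\mathbb Eh=\lim\tfrac12\mathbb E[f_n(G_n)+f_n(G_N)],\qquad\lim\mathbb Ef_n(G_n)f_n(G_N)\le S(h).$$
*If the weights are uniform, $h$ is invariant under every permutation of $T$ that preserves all the edge matrices.*

*Proof.* **An orthonormal basis.** Write $w$ and $P$ for the parameters of the $n$-th SBM, and $x_v$ for the block of vertex $v$. Choose an orthonormal basis $1,\varphi_1,\dots,\varphi_{|T|-1}$ of $L^2(T,w)$.

A single vertex of kind $i$ placed at $v$ contributes the factor $\varphi_i(x_v)$. A labelled component $C$ with labels $s_v$, placed in $[n]$, contributes
$$\prod_{v\in V(C)}\frac{\mathbf 1[x_v=s_v]}{\sqrt{w_{s_v}}}\ \prod_{uv\in E(C)}\frac{\mathbf 1[uv\in E(G_n)]-P_{s_us_v}}{\sqrt{P_{s_us_v}(1-P_{s_us_v})}}.$$
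Products over vertex-disjoint placements form an orthonormal basis for functions of the blocks and edges. To see this, first expand in the edge variables conditionally on the blocks. For each edge set, expand its coefficient using block indicators at the incident vertices and $1,\varphi_1,\dots$ at the other vertices.

View a multi-index $\alpha$ as a disjoint union of components. It has $(n)_{\ell(\alpha)}/{\rm aut}(\alpha)$ placements, where $(n)_\ell$ is the falling factorial and ${\rm aut}(\alpha)=\prod_i\alpha_i!\,{\rm aut}(i)^{\alpha_i}$. Let $e_{n,\alpha}$ be the sum of the corresponding basis functions, normalized in $L^2$. These sums, for $\ell(\alpha)\le n$, form an orthonormal basis of the permutation-invariant functions.

Define $e'_{n,\alpha}$ in the same way on $[N]$. Counting common placements gives
$$\mathbb E\,e_{n,\alpha}e'_{n,\beta}=\mathbf 1[\alpha=\beta]\sqrt{(n)_{\ell(\alpha)}/(N)_{\ell(\alpha)}}.\tag{6}$$
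The square root is at most $\rho^{\ell(\alpha)}$ and converges to it.

**The Gaussian limit.** Expand $\mathbb E\prod_se_{n,\alpha^s}$ as a sum over injections of the patterns $\alpha^s$ into $[n]$. Its normalizing factor is $\prod_s({\rm aut}(\alpha^s)(n)_{\ell(\alpha^s)})^{-1/2}$.

A term vanishes if an edge occurs only once, or if a single-vertex component meets no other pattern. So in a nonzero term, every vertex that is used occurs at least twice. Terms in which some vertex occurs three or more times have total contribution $O(n^{-1/2})$.

In the remaining nonzero terms every vertex and edge occurs exactly twice. Connectivity forces the components to coincide in isomorphic pairs taken from different factors. Each such term has expectation one. A pair of kind $i$ can be identified in ${\rm aut}(i)$ ways, which cancels the corresponding normalization.

The limit is thus $\prod_{s,i}(\alpha_i^s!)^{-1/2}$ times the number of these pairings of components. By the diagram formula for Hermite polynomials, this equals $\mathbb E\prod_sH_{\alpha^s}(X)$.

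By the method of moments, the one-component statistics $X_n=(e_{n,i})_{i\in I}$ converge to $X$. Convergence of mixed moments also gives $\mathbb E(e_{n,\alpha}-H_\alpha(X_n))^2\to0$. Hence $(e_{n,\alpha})$ satisfies the hypothesis of Lemma 3, and so does $(e'_{n,\alpha})$.

**Conclusion.** Apply Lemma 3 to $f_n(G_n)$ and to $f_n(G_N)$, obtaining limits $f$ and $f'$. There are finitely many multi-indices at each level. By (6) and Cauchy–Schwarz, the levels above $M$ contribute at most $\rho^M$ to $\mathbb Ef_n(G_n)f_n(G_N)$. Therefore
$$\mathbb Ef_n(G_n)f_n(G_N)\longrightarrow\sum_\alpha\rho^{\ell(\alpha)}\hat f(\alpha)\hat f'(\alpha)\le S\Big(\frac{f+f'}2\Big).$$
Take $h=(f+f')/2$.

With uniform weights, the level-one statistics are orthonormal coordinates of the centred and scaled vector of block sizes. Applying a symmetry to all block labels preserves the joint law of blocks and edges. It leaves the graph unchanged and acts on $X_n$ as described before the lemma. Thus the law of $(f^*,X)$ is invariant under this action on $X$, and so is $\mathbb E[f^*\mid X]$. The same holds for $f'$. ∎

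**Proof of Theorem 1(a).** Take the family of Proposition 1 inside $K$, and take $\varepsilon_0$ from Lemma 2. Choose sizes and representations that approach $\limsup p_n$. Apply Lemma 2 at each size, and pass to a subsequence on which the parameters converge.

Lemma 4 gives functions $h_1,\dots,h_{2d+3}$ whose means satisfy $\mu_j\le1/(d+1)$ and $\sum_j\mu_j\le1$. The edge matrix has no random pairs, so every coordinate has level one. By Borell's theorem and the monotonicity of $\Lambda_\rho$,
$$\limsup p_n\le\sum_jS(h_j)\le\sum_j\mu_j\Lambda_\rho(\mu_j)\le\lambda.\qquad∎$$

## D. Proofs of Lemma 1 and Theorem 1(b)

**Proof of Lemma 1.** The *volume* of a list of vectors is the square root of its Gram determinant. By compactness, there are $B_0,v_0>0$ such that, on $K$, all $\|\nabla\tau_j\|\le B_0$ and the volume of $(\nabla\tau_j)_j$ is at least $2v_0$. Set
$$B=(2d+1)B_0+1,\qquad\zeta=v_0/B^{d-1},\qquad\gamma_i=\gamma\,(1+2dB_0/\zeta)^{i-d}.$$

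We construct $u_1,\dots,u_i$ inductively, maintaining property 1 and the following conditions on $K$:

- $\|\nabla u_j\|\le B$ for $j\le i$;
- the volume of $(\nabla u_1,\dots,\nabla u_i,\nabla\tau_{i+1},\dots,\nabla\tau_d)$ exceeds $v_0$;
- property 3 holds for indices at most $i$, with tolerance $\gamma_i$ and some width $\omega_i<\Delta/2$.

By Hadamard's inequality, the first two conditions imply $\|\nabla u_j\|\ge\zeta$. Write $\nu_j=\nabla u_j/\|\nabla u_j\|$. Start with $u_1=\tau_1$ and $\omega_1=\Delta/4$.

At step $i$, choose for each $j<i$ a bounded smooth statistic $\beta_j$ that equals $\langle\nabla\tau_i,\nabla u_j\rangle/\|\nabla u_j\|^2$ on $K$. This is possible because the numerator and denominator are smooth statistics, and the denominator is at least $\zeta^2$ on $K$.

For $0<\delta\le\omega_{i-1}$, choose a smooth $\Delta$-periodic function $\chi_\delta$ with $|\chi_\delta|\le\delta$ and $|\chi_\delta'|\le2$. Require that $\chi_\delta(x)=x$ for $|x|\le\delta/2$, and that $\chi_\delta$ vanish at distance at least $\delta$ from $\Delta\mathbb Z$. Define
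$$u_i=\tau_i-\sum_{j<i}\beta_j\,\chi_\delta(u_j).$$
The $\beta_j$ do not depend on $\delta$. Hence $u_i=\tau_i+O(\delta)$ everywhere and, uniformly on $K$,
$$\nabla u_i=\nabla\tau_i-\sum_{j<i}\chi_\delta'(u_j)\langle\nabla\tau_i,\nu_j\rangle\nu_j+O(\delta).\tag{7}$$
Without the error term, this vector has norm at most $B-1$ and leaves the volume unchanged. By compactness, property 1 and the first two conditions hold for small $\delta$.

Suppose that $u_j$ is within $\delta/2$ of $\Delta\mathbb Z$, where $j<i$. Then $\chi'_\delta(u_j)=1$. In the inner product of (7) with $\nu_j$, term $j$ cancels the contribution of $\nabla\tau_i$. Every other nonzero term $l$ has $u_l$ within $\omega_{i-1}$ of $\Delta\mathbb Z$, so $|\langle\nu_l,\nu_j\rangle|\le\gamma_{i-1}$. Thus, for small $\delta$,
$$|\langle\nu_i,\nu_j\rangle|\le\frac{2dB_0\gamma_{i-1}+O(\delta)}\zeta\le\gamma_i.$$
Take $\omega_i=\delta/2$, and finally $\omega=\omega_d$. ∎

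The next lemma analyses the test (2) for independent Gaussian scores with arbitrary centres.

**Lemma 5.** *Let $(g_c,g'_c)$, $0\le c\le d$, be independent pairs of standard Gaussians with correlation $\rho$. Let $x_c\in[-\infty,\infty]$, with at least one $x_c=+\infty$. With $a$ as in (2), put*
$$E_c=\{g_c+\rho x_c>a\},\qquad E_c'=\{g_c'+x_c>a\}.$$
*The first $c$ for which $E_c$ occurs equals the first $c$ for which $E_c'$ occurs with probability at least $\max\{\lambda/15,\,1-6(1-\lambda)\}$.*

*Proof.* Put $\mu=1/(d+1)$, so that $a\ge0$. Consider one index and drop its subscript. For finite $x$, write $Y=g'+x$. Then
$$E'=\{Y>a\},\qquad E=\{\rho Y+\sqrt{1-\rho^2}\,Z>a\},$$
where $Z$ is an independent standard Gaussian. The bounds below are immediate for infinite $x$.

*Indices with $x\ge0$.* The conditional law of $Y$ given $E'$ has an increasing likelihood ratio with respect to the case $x=0$. Since ${\rm P}(E\mid Y)$ increases with $Y$, we get ${\rm P}(E\mid E')\ge\lambda$. Also ${\rm P}(E)\le{\rm P}(E')$. Hence
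$${\rm P}(E\cap E'\mid E\cup E')\ge\frac\lambda{2-\lambda}\ge\max\Big\{\frac\lambda2,\ 1-2(1-\lambda)\Big\}.\tag{8}$$
Among these indices there is a first one at which either event occurs, because some $x_c$ is $+\infty$. By independence, both events occur there with probability at least the right side of (8).

*Indices with $x<0$.* Both events have probability at most $\mu$, and both are increasing in $(Y,Z)$. By Harris's inequality, neither occurs with probability at least $(1-\mu)^2$.

On $(a,\infty)$, the density of $Y$ is at most its value for $x=0$. So ${\rm P}(E'\setminus E)\le\mu(1-\lambda)$. Since $\phi$ decreases on $[a,\infty)$,
$${\rm P}(E)-{\rm P}(E')=\int_{a+\rho|x|}^{a+|x|}\phi\ \le\ (1-\rho)\int_a^{a+|x|}\phi\ \le\ (1-\rho)\mu.$$
Moreover, $1-\lambda\ge1-\Lambda_\rho(1/2)=\arccos(\rho)/\pi\ge(1-\rho)/2$. It follows that
$${\rm P}(E\triangle E')=2{\rm P}(E'\setminus E)+{\rm P}(E)-{\rm P}(E')\le4\mu(1-\lambda).$$
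There are at most $d$ such indices, and $(1-\mu)^{2d}\ge e^{-2}$. The two events therefore agree at all of them with probability at least
$$\max\{e^{-2},\ 1-4(1-\lambda)\}.\tag{9}$$

The two groups of indices are independent. When the events bounded by (8) and (9) both hold, the first indices coincide. Multiplying the bounds and using $2e^2<15$ proves the lemma. ∎

**Proof of Theorem 1(b).** Choose graphons $W_n\in K$ along a subsequence that approaches the lower limit. By compactness, assume $W_n\to W\in K$.

For each fixed $F$,
$$t_{\rm inj}(F,G_n)-t(F,W_n)=\frac1n\sum_{v\le n}\nabla t_F(W_n)(U_v)+R_n,\qquad\mathbb ER_n^2=O(n^{-2}),$$
uniformly in the graphon. Indeed, after subtracting means and one-vertex projections, the summands for two injections are uncorrelated unless their images share at least two vertices. The same expansion holds at size $N$.

The influence functions are bounded and their Gram matrices converge. By the Lindeberg theorem and the delta method, every finite vector $f$ of smooth statistics satisfies
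$$\Big(\sqrt n\,(f(G_n)-f(W_n)),\ \sqrt N\,(f(G_N)-f(W_n))\Big)\Rightarrow\big(\rho Y+\sqrt{1-\rho^2}\,Y',\ Y\big).\tag{10}$$
Here $Y,Y'$ are independent centred Gaussian vectors whose covariance is the Gram matrix of $\nabla f(W)$.

By (3) and (10), the accuracy condition holds with probability tending to one. The following statements also hold with probability tending to one:

- a colour with $s_c(W)>0$ accepts both graphs;
- a colour with $s_c(W)<0$ accepts neither;
- if $s_c(W)\ge0$, then $u(G_n)$ and $u(G_N)$ lie in the same cube of colour $c$.

It therefore suffices that the first accepting colours coincide.

Call $c$ *critical* if $s_c(W)=0$. For such a colour, $\nabla s_c(W)$ is a linear combination of the $\nu_j$ with ${\rm dist}(u_j(W),L_c)<\omega$. The corresponding values of $\vartheta$ are positive and sum to $1/2$. Hence this index set is nonempty and all the coefficients are nonzero.

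Different colours have disjoint index sets. By Lemma 1, the Gram matrix of all the $\nu_j$ involved is within $d\gamma$ of the identity in operator norm. If $d\gamma<1$, the critical gradients are therefore nonzero, with pairwise correlations at most $d\gamma/(1-d\gamma)$ in absolute value.

Choose $\gamma$, depending only on $d$ and $\eta$, so that every Gaussian vector with such a correlation matrix is within total variation $\eta/2$ of a standard one.

Pass to a subsequence on which
$$x_c=\lim\sqrt N\,s_c(W_n)/\|\nabla s_c(W)\|\in[-\infty,\infty]$$
exists for every critical colour. For the other colours put $x_c=\pm\infty$, according to the sign of $s_c(W)$. Some colour has $s_c(W)=1/2$, and hence $x_c=+\infty$.

At both sizes, $\hat\sigma_c\to\|\nabla s_c(W)\|$ in probability. By (10), the acceptance indicators converge jointly to those of Lemma 5, except for the correlations between critical colours. Replacing the standardized $Y$ and $Y'$ by standard vectors changes probabilities by at most $\eta$. Lemma 5 completes the proof. ∎

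## E. Proof of Theorem 2

We need a vertex-transitive family in which $b$ densities vary independently.

**Lemma 6.** *There are a finite set $V$, a transitive permutation group $\mathfrak G$ on $V$, and a continuous family of $\mathfrak G$-invariant edge matrices $(P_\theta)_{\theta\in[0,1]^b}$ with the following properties. Each entry is identically zero or always lies in $(0,1)$. The weighted counts $\hom(F,P_\theta)$, over the 2-connected $F\in\mathcal F_{\le k}$, determine $\theta$.*

*Proof.* Identify the vertices of $Q=F_1\sqcup\dots\sqcup F_r$ with $\mathbb Z_q$. For $z\in(0,1)^r$, let $Q_z$ be the matrix with entry $z_j$ on the edges of $F_j$ and zero elsewhere. For $F\in\mathcal F_{\le k}$,
$$t(F,Q_z)=q^{-v(F)}\sum_jz_j^{e(F)}\hom(F,F_j).$$
By (5), the $b$ functions belonging to 2-connected graphs have a Jacobian of rank $b$ at $z=(\frac12,\dots,\frac12)$.

Let $M$ be a multiple of $q$. Let $V=(\mathbb Z_M)^q$, with coordinates indexed by $\mathbb Z_q$, and put $\sigma(x)=\sum_ix_i\bmod q$. If $x$ and $y$ differ in exactly one coordinate $i$, call $i$ their *direction* and set
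$$P_z(x,y)=Q_z(\sigma(x)+i,\ \sigma(y)+i).$$
Set all other entries to zero.

Translations by vectors with $\sigma=0$ preserve $P_z$. So does the map $x\mapsto x'$ with $x_i'=x_{i+1}+\mathbf 1[i=0]$, since it raises $\sigma$ by one and lowers each direction by one. These maps generate a transitive group $\mathfrak G$ that does not depend on $z$.

Fix a 2-connected $F$ with $v$ vertices. Every nonzero term of $\hom(F,P_z)$ assigns a direction to each edge of $F$. Since $Q_z$ has zero diagonal, the terms that use a single direction sum to exactly $qM^{q+v-1}t(F,Q_z)$.

Now fix an assignment that uses at least two directions. Any two edges of $F$ lie on a common cycle, so some cycle $C$ uses two directions. Choose an edge $e\in C$ and a spanning tree containing $C-e$. A map with the given assignment is determined by the image of one vertex and the $v-1$ increments along the tree.

Choose a direction that occurs on $C$ and differs from that of $e$. The signed increments on $C$ in this direction must sum to zero. This determines one tree increment from the others. There are thus at most $M^{q+v-2}$ such maps, and at most $q^{e(F)}$ assignments.

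Consequently,
$$M^{-(q+v-1)}\hom(F,P_z)\longrightarrow q\,t(F,Q_z)\qquad(M\to\infty)$$
coefficient by coefficient, as polynomials in $z$. For a sufficiently large fixed $M$, the Jacobian has rank $b$ at $(\frac12,\dots,\frac12)$. Choose $b$ coordinates with a nonzero minor and restrict them to a small cube. ∎

**Proof of Theorem 2.** Let $W^{(m)}_\theta$ be the SBM with equally weighted blocks $[m]\times V$, consisting of $m$ disjoint copies of $P_\theta$. It is preserved by applying $\mathfrak G$ to each copy separately and by permuting the copies. In particular, it is vertex-transitive.

For connected $F$,
$$t(F,W_\theta^{(m)})=m^{1-v(F)}|V|^{-v(F)}\hom(F,P_\theta).$$
So $\Gamma_{\text{1-hot}}$ is injective on this family. Let $\varepsilon_m$ be the accuracy supplied by Lemma 2, and put
$$\bar p_m=\limsup_{n\to\infty}p_n(K_{\rm vt},\varepsilon_m,\rho).$$
Since $p_n$ is nondecreasing in $\varepsilon$, it suffices to prove $\limsup_m\bar p_m\le\Lambda_{\rho^2}(1/(b+1))$.

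**Step 1: let $n\to\infty$.** As in the proof of Theorem 1(a), Lemmas 2 and 4 give $[0,1]$-valued functions $h_{m,j}$, $j\le2b+3$, with
$$\bar p_m\le\sum_jS(h_{m,j}),\qquad\mathbb Eh_{m,j}\le\frac1{b+1},\qquad\sum_j\mathbb Eh_{m,j}\le1.\tag{11}$$
They are invariant under all the symmetries above.

Add one independent level-one coordinate, so that the level-one vector becomes a standard Gaussian vector $y\in\mathbb R^{[m]\times V}$. The functions depend on $y$ only through its projection onto $\{\sum y=0\}$, and $S$ is unchanged.

Every component with an edge belongs to a single copy of $V$. The Gaussian coordinates therefore split into i.i.d. families $X^{(1)},\dots,X^{(m)}$, whose common law does not depend on $m$.

**Step 2: let $m\to\infty$.** For one family, the Hermite polynomials of each level span a finite-dimensional space preserved by $\mathfrak G$. Hence the $\mathfrak G$-invariant functions have an orthonormal basis of polynomials $1,\psi_0,\psi_1,\dots$, each $\psi_i$ lying in a single level $\ell_i'$.

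By transitivity, the only basis element of level one is
$$\psi_0=|V|^{-1/2}\sum_{x\in V}y_x.$$
Thus $\ell'_i\ge2$ for $i\ge1$.

For a multi-index $\alpha$ with $|\alpha|\le m$, let $e_{m,\alpha}$ be the normalized sum of all products that apply $\psi_i$ to $\alpha_i$ of the families, using each family at most once. These sums form an orthonormal basis for functions with the symmetries of $h_{m,j}$. Moreover,
$$S(h_{m,j})=\sum_\alpha\rho^{\sum_i\ell_i'\alpha_i}\big(\mathbb E\,h_{m,j}e_{m,\alpha}\big)^2.$$

The moment computation in Lemma 4 applies with the families as vertices and no edges, because each $\psi_i$ has all moments. It shows that $(e_{m,\alpha})$ converges to $(H_\alpha(Z))$. Here $Z=(Z_0,Z_1,\dots)$ is standard Gaussian and is the limit of
$$Z_{m,i}=m^{-1/2}\sum_{s\le m}\psi_i(X^{(s)}).$$

Work along a subsequence that approaches $\limsup_m\bar p_m$, and apply Lemma 3. Truncating by level as before gives functions $h_j=\mathbb E[h_j^*\mid Z]$ with
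$$\mathbb Eh_{m,j}\to\mathbb Eh_j,\qquad S(h_{m,j})\to\sum_\alpha\rho^{\sum_i\ell_i'\alpha_i}\hat h_j(\alpha)^2.\tag{12}$$

**Step 3: remove the level-one coordinate.** Let $\mathbf e$ be the unit vector of one family for which $\psi_0(X)=\langle\mathbf e,X\rangle$. Put
$$\tilde X^{(s)}=X^{(s)}-m^{-1/2}Z_{m,0}\,\mathbf e.$$
This operation projects $y$ onto $\{\sum y=0\}$. Hence $\tilde X$ is independent of $Z_{m,0}$, and $h_{m,j}$ is a function of $\tilde X$.

For $i\ge1$, Taylor expansion of the polynomial $\psi_i$ gives
$$m^{-1/2}\sum_s\psi_i(\tilde X^{(s)})=Z_{m,i}-Z_{m,0}\cdot\frac1m\sum_s\partial_{\mathbf e}\psi_i(X^{(s)})+O_{\rm P}(m^{-1/2}).$$
Gaussian integration by parts gives $\mathbb E\,\partial_{\mathbf e}\psi_i=\mathbb E\,\psi_0\psi_i=0$. By the law of large numbers, $Z_{m,i}$ therefore differs from a function of $\tilde X$ by $o_{\rm P}(1)$.

It follows that $(h_j^*,Z_1,Z_2,\dots)$ is independent of $Z_0$. So $h_j$ does not depend on $Z_0$, and only multi-indices with $\alpha_0=0$ contribute to (12). For these, $\sum_i\ell'_i\alpha_i\ge2|\alpha|$.

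Write $\mu_j=\mathbb Eh_j$. By (11), (12) and Borell's theorem at correlation $\rho^2$,
$$\limsup_m\bar p_m\le\sum_j\sum_\alpha(\rho^2)^{|\alpha|}\hat h_j(\alpha)^2\le\sum_j\mu_j\Lambda_{\rho^2}(\mu_j)\le\Lambda_{\rho^2}\Big(\frac1{b+1}\Big).\qquad∎$$

## F. Proof of Proposition 2

Use the grids of Section 3.1. For an $n$-vertex graph $G$, take the first colour $c$ with ${\rm dist}(\tau_j(G),L_c)\ge\Delta/2$ for every $j$. Such a colour exists because each coordinate excludes at most one. Output the centre of the cube of that colour containing $\tau(G)$.

For an $N$-vertex graph, output the most frequent value among its $n$-vertex induced subgraphs, breaking ties lexicographically.

Uniformly in $W$, we have $\|\tau(G_n)-\tau(W)\|_\infty<\Delta/2$ with probability $1-o(1)$. On this event, $\Gamma(G_n)$ belongs to the list $\mathcal L_W$ of centres of the cubes containing $\tau(W)$. This list has at most $d+1$ members, all $\varepsilon$-accurate.

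Given the isomorphism class $[G_N]$, the class of $G_n$ is that of a uniformly chosen $n$-vertex induced subgraph. Therefore
$${\rm P}\big(\Gamma(G_n)=\Gamma(G_N)\mid[G_N]\big)\ge\frac{{\rm P}\big(\Gamma(G_n)\in\mathcal L_W\mid[G_N]\big)}{d+1}.$$
Taking expectations, and subtracting the $o(1)$ probability of an inaccurate output, gives $A_n(\Gamma,W)\ge1/(d+1)-o(1)$ uniformly in $W$. ∎
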